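\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\nnz}{\operatorname{nnz}}

\title{The Price of Unknown Row Norms in Entrywise Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entrywise sampling distributions of Achlioptas, Karnin and Liberty need one piece of advance information about an $m\times n$ data matrix: the ratios of the L1 norms of its rows. We determine what this information is worth. First, we give a one-pass sampler that knows none of the norms, accepts the entries in any order, and uses $O(s)$ words of memory and $O(1)$ amortized time per entry. For $s\ge m\log m$, its mean squared spectral error is within a factor $O(\log\log m)$ of that of $s$ draws from the best offline distribution. Second, this factor is necessary for every one-pass algorithm with the same memory that is either unbiased or confined to the non-zero positions of the matrix. If the ratios are known to within a factor $\kappa\le m$, the price is $\Theta(\log\log\kappa)$. Third, if the sample is written to disk by a machine with only $M$ bits of active memory, the price rises to $\sqrt{m/M}$, up to logarithmic factors.
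\end{abstract}

\section{Introduction}

A matrix $A$ that is too large to keep can be replaced by a rescaled random sample $B$ of $s$ of its entries. The error $\|A-B\|_2$ depends heavily on the sampling probabilities. Achlioptas, Karnin and Liberty~\cite{AKL} found nearly optimal probabilities for \emph{data matrices}, whose $n$ columns record observations of $m\ll n$ attributes. For large budgets their distribution approaches Row-L1 sampling, in which $A_{ij}$ is chosen with probability proportional to $|A_{ij}|$ times the L1 norm of row $i$.

When the entries arrive in a stream, the norm of a row is not known until the stream ends. Three remedies are offered in~\cite{AKL}: make an extra pass, rely on rough estimates of the ratios between the norms, or fall back on plain L1 sampling, which ignores them. We ask how much an algorithm \emph{must} lose if it has one pass and poor estimates, or none. The difficulty is that a discarded entry cannot be recovered. A row that looks light is sampled sparsely, and the resulting error remains if the row later turns out to be heavy.

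The loss is a factor $\Theta(\log\log m)$ in squared error, and a simple rule attains it. Use the sum of the squared running norms as a \emph{clock}. Let the \emph{age} of a row be the advance of this clock since the norm of the row last doubled. Sample each row at a rate proportional to its running norm divided by its age, where a small offset is added to all ages. Applied to the columns as well, the rule works for arbitrary matrices. Its guarantee is stronger than those of~\cite{AKL,BKKS}, which require the norms in advance.

Our lower bounds are information-theoretic and place no restriction on what the memory contains. They show that estimates of the ratios which are accurate only to within $m^{0.01}$ are, in the worst case, no more useful than no estimates at all. They also show that one feature of~\cite{AKL} depends on the norms in an essential way. That algorithm can write its sample to disk using only logarithmic active memory. Without the norms, every such algorithm loses a factor of nearly $\sqrt m$, so plain L1 sampling is nearly optimal among them.

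\section{The Benchmark and Related Work}\label{sec:past}

Throughout, $m\le n$, $\|\cdot\|$ is the spectral or Euclidean norm, $A_{(i)}$ is row $i$, and $\|A\|_1=\sum_{ij}|A_{ij}|$. A \emph{line} is a row or a column. We write $r_v$ for the L1 norm of line $v$ and put
\[
F=F(A)=\sum_{\text{lines }v} r_v^2 .
\]
By Cauchy--Schwarz, $\|A\|_1^2\le mF$. Our benchmark for the squared error of $s$ samples is $F/s$. As we recall in Section~\ref{sec:results}, no sampling distribution beats it on a data matrix by more than a constant factor.

Entrywise sparsification began with Achlioptas and McSherry~\cite{AM}. In their scheme and in those of~\cite{AHK,DZ,KDM}, the probability of an entry depends on its own magnitude and on a few global parameters. This makes one-pass implementations possible, but the sample bounds carry an explicit power of $n$. By using row norms, \cite{AKL} obtained error
\begin{equation}\label{eq:old}
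O\Big(\sqrt{F\log n/s}+\|A\|_1\log n/s\Big)
\end{equation}
for data matrices. Braverman, Krauthgamer, Krishnan and Sapir~\cite{BKKS} extended the method to all matrices by using column norms too, in two passes. The first logarithm in~\eqref{eq:old} comes from the matrix Bernstein inequality. When the norms are known it can be removed by a theorem of Bandeira and van Handel~\cite{BvH}, on which we also rely.

Two other lines of work concern sampling with probabilities that are unknown in advance. Linear sketches can draw a coordinate with probability roughly proportional to its squared final value, at a polylogarithmic cost in memory per draw~\cite{AKO}. That overhead is far larger than the effect we wish to measure. Nguyen et al.~\cite{NSSTX} ask a question analogous to ours for stratified sampling. They require a uniform sample within each stratum and prove a loss linear in the number of strata. Our samples are deliberately non-uniform within a row.

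Several of our ingredients are standard. Thinning a weighted sample against a rising threshold underlies priority sampling and its relatives~\cite{DLT,CDKLT,Ting}. Keeping recent data at a finer resolution is familiar from sliding windows~\cite{DGIM}. The lower bounds divide the memory among independent parts of the input, as in~\cite{BJKS}, and use a tradeoff between bits and variance of the kind known for unbiased compression~\cite{SSR}. What is new, to our knowledge, is the aging rule and the adversary that shows it to be optimal.

\section{Our Approach}\label{sec:approach}

Suppose a row of norm $r$ is sampled with threshold $w$: an entry of magnitude $a<w$ is kept with probability $a/w$ and given magnitude $w$. If its entries are small, the row occupies $r/w$ words and has total variance about $rw$. In other words, variance $\alpha/s$ costs $sr^2/\alpha$ words. Offline one takes $\alpha=F$ for every row.

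One may try the same rule with the running norm in place of $r$. Each time the norm doubles, the row then acquires a fresh variance of order $F/s$, and the old variance cannot be undone. A background L1 sample takes care of all but the last $L\approx\log m$ doublings, so this loses a factor $\log m$.

Instead we take $\alpha=\text{age}+F/L$. The ages that a row reaches between its doublings are lengths of disjoint intervals on a clock that stops at $O(F)$. They add up to $O(F)$, so the total variance is $O(F/s)$. Young rows are expensive to store, but every doubling advances the clock, so the rows of age at most $x$ have total squared norm $O(x)$. The memory needed is therefore of order
\[
s\int_0^F\frac{dx}{x+F/L}=s\ln(1+L)\approx s\log\log m .
\]

The same harmonic sum drives the lower bound. The adversary works in $K\approx\log m$ stages. In each one it finds the earlier group of rows that has suffered the most error so far, and makes a random part of that group heavier. Let $\phi_t$ be the error inherited by the rows of stage $t$. At that moment, the data of every earlier stage $u$ must be held with error at most $\phi_t-\phi_u$. This takes memory proportional to $\sum_{u<t}1/(\phi_t-\phi_u)$. However $K$ points are placed in a unit interval, one of these sums is $\Omega(K\log K)$, whereas offline $O(K)$ units of memory suffice.

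\section{Streaming Sketchers and Statement of Results}\label{sec:results}

\begin{definition}[\cite{AKL}]\label{def:data}
An $m\times n$ matrix $A$ is a \emph{data matrix} if (1) no column has larger L1 norm than any row, (2) $\|A\|_1^2\ge 50m\|A\|^2$, and (3) $m\ge 50$.
\end{definition}

Under (1) the columns contribute at most $\|A\|_1\min_i r_i\le\sum_i r_i^2$ to $F$, where $i$ ranges over the rows. Hence $F\le2\sum_i r_i^2$. Now let $B$ be the unbiased sketch formed from $s$ i.i.d.\ draws from any distribution $p$ on the non-zeros. It is shown in~\cite[Section 5]{AKL} that $\max_i\sum_jA_{ij}^2/p_{ij}\ge\sum_i r_i^2$, and (2) gives $\|A\|^2\le\sum_ir_i^2/50$. So for every data matrix and every $p$,
\begin{equation}\label{eq:bench}
\E\|A-B\|^2\ge\|\E(A-B)(A-B)^T\|\ge\frac{\sum_i r_i^2-\|A\|^2}{s}\ge 0.49\,\frac Fs .
\end{equation}

A \emph{sketcher} reads each non-zero of $A$ once, as a triple $(i,j,A_{ij})$, in an arbitrary order, and then outputs a matrix $B$. It knows $m$, $n$ and its position in the stream, and has free access to a random string $\omega$. It has \emph{$S$ bits of memory} if, for every input and at every time, its state is a bit string of expected length at most $S$. It is \emph{unbiased} if $\E B=A$ for every input, and \emph{entrywise} if $A_{ij}=0$ always implies $B_{ij}=0$. An entrywise sketcher may trim, threshold and reweight as it likes.

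Positive estimates $z_1,\dots,z_m$ are \emph{$\kappa$-accurate} if $z_k/z_i\le\kappa\, r_k/r_i$ for all rows $i,k$. Algorithm~\ref{alg} accepts such estimates but does not need them. In it, $x_v$ denotes the L1 norm of the part of line $v$ read so far. The reader may take $g_v=x_v$; approximate values are allowed only to avoid keeping $m+n$ counters.

\begin{algorithm}[h]
\caption{Sample a matrix by the ages of its lines}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} a stream, a budget $s\ge2$, an integer $L\ge1$, estimates $z$ (by default $z_i=1$)
\State $\Lambda\gets\lceil\ln(1+L)\rceil$, \quad $T\gets0$, \quad $R_v\gets0$ for all lines $v$
\For{each batch of $s$ consecutive non-zeros (the last may be shorter)}
  \State Add every entry $e$ of the batch to the sample, with weight $w_e=|A_e|$
  \State Update $W=\sum_ix_i$ and $Z=\sum_i z_ix_i$ (sums over rows), and set $\Delta\gets4W/s$
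  \State Update deterministic approximations $g_v$ with $x_v-\Delta\le g_v\le x_v$\label{st:count}
  \For{each line $v$ with $g_v>2\max\{R_v,\Delta\}$}
    \State $R_v\gets g_v$, \quad $b_v\gets T$, \quad $T\gets T+R_v^2$ \Comment{\emph{stamp} $v$ with value $R_v$}
  \EndFor
  \State Let $\theta_v=\dfrac{6\Lambda}{s}\cdot\dfrac{T-b_v+T/L}{R_v}$ if $R_v>\Delta$ ($v$ is \emph{active}), and $\theta_v=\infty$ otherwise
  \For{each entry $e$ in the sample, say in row $i$ and column $j$}
    \State $\theta\gets\min\{\Delta,\ 4Z/(sz_i),\ \theta_i,\ \theta_j\}$\label{st:thr}
    \State If $w_e<\theta$, discard $e$ with probability $1-w_e/\theta$, and set $w_e\gets\theta$ if it survives
  \EndFor
\EndFor
\State \textbf{Output:} $B_e=\sign(A_e)\,w_e$ for $e$ in the sample, and $B_e=0$ elsewhere
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:eff}
Algorithm~\ref{alg} is unbiased and entrywise, and $\E\nnz(B)\le s$. It can be implemented with $O(s)$ words of memory and $O(1)$ amortized operations per non-zero, both in expectation.
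\end{theorem}

The implementation is given in Appendix~\ref{app}. The next two theorems are our main results. Below, $C$ denotes absolute constants, and $\log\log x$ is to be read as $1$ for $x\le16$.

\begin{theorem}\label{thm:main}
Let $A$ be any matrix and $d=\min\{m,s\}$. If $A$ is a data matrix and $z$ is $\kappa$-accurate, one may instead take $d=\min\{\kappa,m,s\}$. With $L=\lceil\log_2(2d)\rceil$, and for every order of the stream, Algorithm~\ref{alg} satisfies
\[
\E\|A-B\|^2\le C\left(\frac{F\log\log d}{s}+\frac{\|A\|_1^2\log s}{s^2}\right).
\]
Moreover, for $t>0$, $\|A-B\|$ exceeds its mean by $4t\|A\|_1/s$ with probability at most $e^{-t^2/2}$.
\end{theorem}

For $s\ge m\log m$ the second term is $O(F/s)$. By~\eqref{eq:bench}, the algorithm is then $O(\log\log d)$-competitive with the best offline distribution on every data matrix. This compares the actual mean squared errors, rather than upper bounds on them.

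\begin{theorem}\label{thm:lower}
For every $\eta\in(0,1/2]$ there are $c,m_0>0$ such that the following holds whenever $m\ge m_0$, $m^{1+\eta}\le s\le n\le m^{1/\eta}$ and $\kappa\ge1$. For every sketcher with $s\log_2n$ bits of memory that is unbiased or entrywise, there are a $0$--$1$ data matrix $A$, with all row norms within a factor $\kappa$ of each other, and an order of its entries such that
\[
\E\|A-B\|^2\ge c\,\frac Fs\,\log\log\min\{\kappa,m\}.
\]
\end{theorem}

The estimates $z_i=1$ are $\kappa$-accurate for these matrices, so Theorem~\ref{thm:main} is tight for every $\kappa$. Theorem~\ref{thm:lower} does not cover sketchers that are biased and also create new non-zero positions. We do not know whether they can do better.

Our last result concerns the model of~\cite[Theorem 4.2]{AKL}. A \emph{disk sketcher} has a state as above, now called its active memory. It may also append bits to a disk, which it reads only after the stream ends. Here the lower bound holds for all algorithms.

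\begin{theorem}\label{thm:disk}
(a) For every $\eta\in(0,1/2]$ there are $c,n_0>0$ such that the following holds for $n\ge n_0$ and positive integers with $150M\le m\le s\le n^{1-\eta}$. Every disk sketcher that has $M$ bits of active memory and writes at most $s\log_2n$ bits in expectation has, on some stream of a $0$--$1$ data matrix,
\[
\E\|A-B\|^2\ge c\sqrt{m/M}\cdot F/s .
\]
(b) Let $1\le k\le m\le s\le mn$. For integer matrices with entries of magnitude at most $n$, there is a disk sketcher with $k\operatorname{polylog}n$ bits of active memory that writes at most $s$ entries in expectation and has $\E\|A-B\|^2\le C\sqrt{m/k}\,\log^3n\cdot F/s$.
\end{theorem}

The table lists the squared error, in units of $F/s$, of one pass over a data matrix with $s\ge m\log n$. The lower bounds hold in the ranges stated above.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}\hline
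Source & Known in advance & Squared error\\\hline
\cite{AKL} & ratios of the row norms & $O(\log n)$\\\hline
\cite{BKKS} & row and column norms & $O(\log n)$\\\hline
L1 sampling (by Lemma~\ref{lem:norm}) & nothing & $O(\sqrt m)$\\\hline
This paper & ratios within a factor $\kappa\le m$ & $\Theta(\log\log\kappa)$\\\hline
This paper & nothing & $\Theta(\log\log m)$\\\hline
This paper, $M$ active bits & nothing & $\tilde\Theta(\sqrt{m/M})$\\\hline
\end{tabular}
\end{center}

To compare sample sizes, recall the metrics $\mathrm{sr}=\|A\|_F^2/\|A\|^2$, $\mathrm{nd}=\|A\|_1^2/\|A\|_F^2$ and $\mathrm{nrd}=\sum_ir_i^2/\|A\|_F^2$ of~\cite{AKL}. We may assume $s\le mn$, since otherwise $A$ can be stored. Theorem~\ref{thm:main} then gives $\|A-B\|\le\eps\|A\|$ with probability $1-\delta$ for a data matrix with
\[
s=O\Big(\mathrm{nrd}\cdot\mathrm{sr}\cdot\eps^{-2}\log\log m+\big(\mathrm{nd}\cdot\mathrm{sr}\cdot\eps^{-2}\log(n/\delta)\big)^{1/2}\Big).
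\]
This is the bound of~\cite[Theorem 4.4]{AKL} with $\log\log m$ replacing $\log(n/\delta)$ in the first term, and it needs no knowledge of the row norms.

\section{Proof of Theorem~\ref{thm:main}}

We bound in turn the size of the sample, the variance of each line, and the spectral norm.

All thresholds are deterministic functions of the stream. We may therefore define $w_e$ even for a discarded entry, as the maximum of $|A_e|$ and all values that step~\ref{st:thr} would have assigned to $e$ since its arrival. The survival probabilities telescope. Thus after each batch the entries are present independently, $e$ with probability $|A_e|/w_e$. In particular $\E B=A$.

Once the stamps of a batch have been made, $g_v\le2\max\{R_v,\Delta\}$ for every line, so
\begin{equation}\label{eq:inv}
R_v\le x_v\le3\max\{R_v,\Delta\}.
\end{equation}
Successive stamps of $v$ more than double in value and never exceed $r_v$. Hence $T\le4F/3$ at all times.

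\begin{lemma}\label{lem:size}
After every batch, the expected size of the sample is at most $s$.
\end{lemma}
\begin{proof}
The reciprocal of a minimum is at most the sum of the reciprocals. By~\eqref{eq:inv}, the expected size is therefore at most
\[
\frac W\Delta+\sum_i\frac{sz_ix_i}{4Z}+\sum_{v\text{ active}}\frac{x_v}{\theta_v}
\le\frac s4+\frac s4+\frac{s}{2\Lambda}\sum_{v\text{ active}}\frac{R_v^2}{T-b_v+T/L}.
\]
The intervals $[b_v,b_v+R_v^2)$ are disjoint subsets of $[0,T]$, and every $\tau$ in the interval of $v$ has $T-\tau\le T-b_v$. So the last sum is at most $\int_0^T(T-\tau+T/L)^{-1}d\tau=\ln(1+L)\le\Lambda$.
\end{proof}

From now on $w_e,T,Z$ and $\Delta=4\|A\|_1/s$ denote final values. None of these quantities decreases during the run. Call $e$ \emph{thinned} if $w_e>|A_e|$. Thinned entries have $w_e\le\Delta$, and all other entries are reproduced exactly. Put
\[
V_v=\sum_{\text{thinned }e\in v}|A_e|\,w_e ,
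\]
and let $\bar w_v$ be the largest weight of a thinned entry of $v$, or $0$ if there is none.

\begin{lemma}\label{lem:var}
For every line, $V_v\le48\Lambda F/s+3\Delta^2+3\cdot2^{-L}r_v\bar w_v$.
\end{lemma}
\begin{proof}
Let $\mu=\max\{\Delta,2^{-L}r_v\}$, and let $\rho_1<\dots<\rho_k$ be the values of those stamps of $v$ that exceed $\mu$. If $k\ge1$ then $2^{k-1}\mu<r_v$, so $k\le L$. Let $\beta_l$ be the value given to $b_v$ by the stamp $\rho_l$, and put $\beta_{k+1}=T$. \emph{Phase} $l$ starts with the batch of the stamp $\rho_l$. It ends just before the batch of the next stamp of $v$, or at the end of the stream.

Consider the entries of $v$ that arrive before phase~1, or all its entries if $k=0$. By~\eqref{eq:inv} their total magnitude is at most $3\mu$. They contribute at most $3\mu\bar w_v\le3\Delta^2+3\cdot2^{-L}r_v\bar w_v$ to $V_v$.

Throughout phase $l$ the line is active and the clock is at most $\beta_{l+1}$. Hence
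\[
\theta_v\le\Theta_l:=\frac{6\Lambda}{s}\cdot\frac{\beta_{l+1}-\beta_l+T/L}{\rho_l}.
\]
A thinned entry of $v$ that arrives in phase $l$ thus has $w_e\le\Theta_l+\dots+\Theta_k$. By~\eqref{eq:inv}, the entries of $v$ that arrive by the end of phase $l$ have total magnitude at most $3\rho_l$. Exchanging the order of summation, the remaining contribution to $V_v$ is at most
\[
\sum_{l=1}^k3\rho_l\Theta_l=\frac{18\Lambda}{s}\sum_{l=1}^k\Big(\beta_{l+1}-\beta_l+\frac TL\Big)\le\frac{36\Lambda T}{s}\le\frac{48\Lambda F}{s}.\qedhere
\]
\end{proof}

The passage to the spectral norm does not depend on how the weights were chosen.

\begin{lemma}\label{lem:norm}
Fix weights $w_e\ge|A_e|$ on the non-zeros of $A$ with $\sum_e|A_e|/w_e\le s$, where $s\ge2$. Independently, let $B_e=\sign(A_e)w_e$ with probability $|A_e|/w_e$, and $B_e=0$ otherwise. If all thinned entries have $w_e\le\Delta$ and all lines have $V_v\le V$, then
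\[
\E\|A-B\|^2\le C(V+\Delta^2\log s),\qquad \Pr\big[\|A-B\|\ge\E\|A-B\|+t\Delta\big]\le e^{-t^2/2}.
\]
\end{lemma}
\begin{proof}
Let $Y$ be the restriction of $B$ to the thinned entries, so that $B-A=Y-\E Y$. Let $G$ have independent standard Gaussian entries, and let $\circ$ denote the entrywise product. Symmetrization and Jensen's inequality give $\E\|Y-\E Y\|^2\le2\pi\,\E\|G\circ Y\|^2$.

Put $Q_v=\sum_{e\in v}Y_e^2$. By~\cite[Theorem 3.1]{BvH}, a fixed $a\times b$ matrix $Y$ satisfies
\[
\E_G\|G\circ Y\|\le C\Big(\max_v\sqrt{Q_v}+\max_e|Y_e|\sqrt{\log\min\{a,b\}}\Big).
\]
After deleting empty lines we have $a,b\le\nnz(Y)$. The norm is a $\Delta$-Lipschitz function of $G$, so its variance is at most $\Delta^2$. Averaging over $Y$ and using the concavity of the logarithm,
\[
\E\|A-B\|^2\le C\big(\E\max_vQ_v+\Delta^2\log(s+2)\big).
\]
Since $e^x\le1+2x$ on $[0,1]$, we have $\E e^{Q_v/\Delta^2}\le e^{2V_v/\Delta^2}$. Also $\sum_vV_v/\Delta^2\le2\sum_e|A_e|/w_e\le2s$. Using $e^x-1\le xe^x$,
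\[
\E e^{\max_vQ_v/\Delta^2}\le1+\sum_v\big(e^{2V_v/\Delta^2}-1\big)\le1+4s\,e^{2V/\Delta^2}.
\]
So $\E\max_vQ_v\le2V+\Delta^2\ln(1+4s)$, which proves the first claim. For the second, a convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ \cite[Theorem 6.10]{BLM}. Apply this to $\|Y-\E Y\|/\Delta$ as a function of the variables $|Y_e|/\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\Lambda=O(\log\log d)$. By Lemmas~\ref{lem:size} and~\ref{lem:norm} it suffices to show that $V_v=O(\Lambda F/s+\Delta^2)$. By Lemma~\ref{lem:var} this follows if $r_v\bar w_v/d=O(F/s+\Delta^2)$. Recall that $r_v\le\sqrt F$ and $\bar w_v\le\Delta\le4\sqrt{mF}/s$.

If $d=m$, then $r_v\bar w_v/d\le4F/s$. If $d=s$, then $r_v\bar w_v/d\le\Delta\sqrt F/s\le F/s^2+\Delta^2$. Finally, let $d=\kappa$, with $A$ a data matrix. For a row $i$,
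\[
r_i\bar w_i\le\frac{4r_iZ}{sz_i}=\frac4s\sum_{\text{rows }k}\frac{z_k}{z_i}\,r_ir_k\le\frac{4\kappa F}{s}.
\]
For a column $j$, condition (1) gives $r_j\bar w_j\le4r_j\|A\|_1/s\le4F/s$.
\end{proof}

The extra factor can be paid in memory alone, leaving the sparsity of the sketch unchanged. Run the algorithm with $d=m$ and budget $\Lambda s$. Then thin the sample once more, taking as the threshold of an entry the minimum of $4W/s$ and of $6T/(sR_v)$ over the active lines $v$ containing it. By~\eqref{eq:inv} and $\sum_vR_v^2\le T$, at most $s$ entries remain in expectation, and each $V_v$ grows by $O(F/s+\|A\|_1^2/s^2)$. Lemma~\ref{lem:norm} now gives the bound of Theorem~\ref{thm:main} without the factor $\log\log d$, using $O(s\log\log m)$ words.

\section{Proof of Theorem~\ref{thm:lower}}

Entropy $H$ and mutual information $I$ are measured in nats. We use two standard facts. A random bit string of expected length $S$ has entropy at most $(2S+1)\ln2$, since strings of length $l$ can be given prefix-free codewords of length $2l+1$. And if $\xi_1,\xi_2,\dots$ are independent given $\Omega$, then
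\begin{equation}\label{eq:super}
\sum_aI(\xi_a;X\mid\Omega)\le H(X).
\end{equation}
A $0$--$1$ matrix has $\|A\|^2\le\|A\|_1$, so it satisfies condition (2) of Definition~\ref{def:data} whenever $\|A\|_1\ge50m$.

The hard instances are made of chunks. A \emph{$(D,q)$-chunk} is a random vector $\xi\in\{0,1\}^{Dq}$ whose coordinates form $D$ groups of size $q$, with a single $1$ placed uniformly and independently in each group. We need two auxiliary lemmas. The first says that a vector can be well correlated with a chunk only if it is long or carries much information.

\begin{lemma}\label{lem:corr}
Let $\xi$ be a $(D,q)$-chunk with $q\ge2$, and let $y$ be a random vector with $V=\E\|y\|^2<\infty$. If $\E\langle y,\xi-\one/q\rangle\ge D/2$, then $V\cdot I(\xi;y)\ge D^2\ln q/16$.
\end{lemma}
\begin{proof}
Put $\tau=2V/D$ and $\gamma=\frac12\ln q$. Let $\bar y$ be $y$ with each coordinate clipped to $[-\tau,\tau]$, and let $x=\gamma\bar y/\tau$. Since $|y_j-\bar y_j|\le y_j^2/(4\tau)$,
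\[
\E\langle x,\xi-\one/q\rangle\ge\frac\gamma\tau\Big(\frac D2-\frac V{4\tau}\Big).
\]
Let $\xi'$ be an independent chunk. Using $\ln u\le u-1$ in each group, then $|x_j|\le\gamma$, and then $\gamma e^{-\gamma}\le1/2$, we get for every fixed $y$
\[
\ln\E_{\xi'}e^{\langle x,\xi'-\one/q\rangle}\le\frac1q\sum_j(e^{x_j}-1-x_j)\le\frac{e^\gamma}{2q}\|x\|^2\le\frac{\gamma\|y\|^2}{4\tau^2}.
\]
The Donsker--Varadhan inequality states that $I(\xi;y)\ge\E f(\xi,y)-\E_y\ln\E_{\xi'}e^{f(\xi',y)}$ for bounded $f$. It gives $I(\xi;y)\ge\frac{\gamma}{2\tau}(D-V/\tau)=\gamma D^2/(8V)$.
\end{proof}

The second is a version of the classical estimate for the Riesz energy of points in an interval.

\begin{lemma}\label{lem:energy}
Let $0=\phi_0<\phi_1<\dots<\phi_K$, and suppose that $\sum_{u<t}1/(\phi_t-\phi_u)\le P$ for $t=1,\dots,K$. Then $\phi_K\ge K\ln(1+K)/(8P)$.
\end{lemma}
\begin{proof}
For each $l$, the $K+1-l$ differences $\phi_{u+l}-\phi_u$ add up to at most $l\phi_K$. By Cauchy--Schwarz their reciprocals add up to at least $(K+1-l)^2/(l\phi_K)$. Summing over $l\le\lceil K/2\rceil$,
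\[
KP\ge\frac{K^2}{4\phi_K}\ln(1+K/2)\ge\frac{K^2}{8\phi_K}\ln(1+K).\qedhere
\]
\end{proof}

\paragraph{The instance.}
Fix a sketcher with $S=s\log_2n$ bits. Let $K\ge1$ be the largest integer with $2^K-1\le\min\{\kappa,m^{\eta/8}\}$, and put
\[
q=\lceil m^{\eta/4}\rceil,\qquad D=\lceil s/m^\eta\rceil\ge m,\qquad D_t=2^tD,\qquad m_t=\lceil m/4^t\rceil .
\]
We will choose deterministic \emph{parents} $\pi(t)\in\{0,\dots,t-1\}$ for $t=1,\dots,K$. Let $U_0$ be the set of all rows. For $t=1,\dots,K$, let $U_t$ be a fresh uniformly random subset of $U_{\pi(t)}$ of size $m_t$. Independently, draw a $(D_t,q)$-chunk $\xi_{t,i}$ for every $t<K$ and every row $i$.

The stream has stages $t=0,\dots,K-1$. Stage $t$ has its own block $J_t$ of $qD_t$ columns. It presents, in lexicographic order, the chunk $\xi_{t,i}$ in row $i$ and block $J_t$ for each $i\in U_t$. All other entries of $A$ are zero. The set $U_K$ is used only in the analysis.

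For large $m$ we have $q\ge4$, and the blocks use $qD(2^K-1)\le s\le n$ columns. Row norms lie between $D$ and $(2^K-1)D\le\kappa D$. Column norms are at most $m\le D$, and $\|A\|_1\ge mD$. So $A$ is always a data matrix of the required kind. A row that last appears in stage $t$ has norm at most $2D_t$, and $mD^2\le m_tD_t^2\le2mD^2$. Therefore
\[
F\le2\sum_{t<K}m_t(2D_t)^2\le F_0:=16KmD^2 .
\]

\paragraph{The parents.}
Let $X_t$ be the state of the sketcher after stage $t-1$, and let $\Omega_t=(\omega,U_0,\dots,U_{t-1})$. For $u<t$ define
\[
h(u,t)=\sum_{i=1}^mI(\xi_{u,i};X_t\mid\Omega_t).
\]
These numbers depend only on the sketcher and on $\pi(1),\dots,\pi(t-1)$. So we may define recursively $\phi_0=0$ and
\[
\phi_t=\max_{u<t}\Big\{\phi_u+\frac1{h(u,t)+S/K}\Big\},
\]
and let $\pi(t)$ be a maximizer. By~\eqref{eq:super}, $\sum_{u<t}h(u,t)\le H(X_t)\le3S$. Hence $\sum_{u<t}1/(\phi_t-\phi_u)\le4S$, and Lemma~\ref{lem:energy} yields
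\begin{equation}\label{eq:phi}
\phi_K\ge\frac{K\ln(1+K)}{32S}.
\end{equation}

Let $i^*$ be a uniformly random row of $U_K$. Expectations below are over the instance, $i^*$ and $\omega$. Our goal is a lower bound of order $F_0\ln(1+K)/s$, so we may assume that
\begin{equation}\label{eq:assume}
\E\|A-B\|^2\le F_0\ln(1+K)/s .
\end{equation}

\begin{lemma}\label{lem:edge}
Let $t\ge1$ belong to the chain $K,\pi(K),\pi(\pi(K)),\dots$, let $u=\pi(t)$, and let $y$ be the part of row $i^*$ of $B$ in block $J_u$. Then
\[
\E\|y\|^2\ge\frac{mD^2\ln q}{16}\,(\phi_t-\phi_u).
\]
\end{lemma}
\begin{proof}
Note that $U_K\subseteq U_t\subseteq U_u$. So the corresponding part of $A$ is $\xi=\xi_{u,i^*}$, which is a $(D_u,q)$-chunk.

We first bound the information. Let $\Omega'$ consist of $\omega$, all the sets $U_0,\dots,U_K$, the row $i^*$, and the chunks of stages $t$ and later. Then $y$ is a function of $(X_t,\Omega')$. The chunks of the stages before $t$ are independent of $\Omega'$, and $X_t$ is a function of these chunks and $\Omega_t$. Thus $\xi$ is independent of $\Omega'$, and the law of $(\xi,X_t)$ given $\Omega'$ depends only on $(\Omega_t,i^*)$. Given $\Omega_t$, the row $i^*$ is uniform in $U_u$, because it is obtained from $U_u$ by a sequence of uniform choices starting with $U_t$. Consequently
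\[
I(\xi;y)\le I(\xi;X_t\mid\Omega')=I(\xi_{u,i^*};X_t\mid\Omega_t,i^*)\le\frac{h(u,t)}{m_u}\le\frac1{m_u(\phi_t-\phi_u)}.
\]

Next we check that $\E\langle y,\xi-\one/q\rangle\ge D_u/2$. If the sketcher is unbiased, the left side equals $(1-1/q)D_u$. If it is entrywise, then $\langle y,\xi\rangle=\langle y,\one\rangle$, and the left side equals $(1-1/q)\,\E\langle y,\one\rangle$. Averaging over $i^*$,
\[
\E\langle y,\one\rangle=\frac{\E\,\one_{U_K}^TB\,\one_{J_u}}{m_K}\ge D_u\Big(1-\sqrt{\frac{q}{m_KD_u}}\;\E\|A-B\|\Big).
\]
By~\eqref{eq:assume}, the square of the subtracted term is at most
\[
16\,q\,4^KK\ln(1+K)\,D/s=O(m^{-\eta/2}\log^2m),
\]
which is below $1/9$ for large $m$. So $\E\langle y,\one\rangle\ge2D_u/3$, and the claim follows from $q\ge4$.

Lemma~\ref{lem:corr} and $m_uD_u^2\ge mD^2$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Sum Lemma~\ref{lem:edge} along the chain. The blocks are disjoint and the differences telescope. By~\eqref{eq:phi} and $\ln q\ge\frac{\eta^2}4\ln n$,
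\[
\E\|B_{(i^*)}\|^2\ge\frac{mD^2\ln q}{16}\,\phi_K\ge c_1\frac{F_0\ln(1+K)}{s}
\]
for some $c_1=c_1(\eta)>0$. On the other hand, $\|A_{(i^*)}\|^2\le2^KD$. This is $o(F_0/s)$, because $2^Ks/(mD)\le2m^{9\eta/8-1}$. Since $\|B_{(i^*)}\|^2\le2\|A-B\|^2+2\|A_{(i^*)}\|^2$, for large $m$ we get
\[
\E\|A-B\|^2\ge\frac{c_1}{4}\cdot\frac{F_0\ln(1+K)}s .
\]
Some fixed instance has at least this expected error over $\omega$ alone. It has $F\le F_0$, and $\ln(1+K)=\Omega_\eta(\log\log\min\{\kappa,m\})$.
\end{proof}

Stage~0 alone gives $\|A\|^2\ge mD/q$, which is much larger than $F_0\ln(1+K)/s$. So the loss occurs in the regime where the sketch is a good approximation of $A$.

\section{Proof of Theorem~\ref{thm:disk}}

For the lower bound we hide more heavy rows than the active memory can remember.

\begin{proof}[Proof of (a)]
Put $k=150M$ and $\ell=\lfloor\sqrt{m/k}\rfloor$, so that $m/4\le k\ell^2\le m$. Let $q=\lceil n^{\eta/2}\rceil$ and $D=\lceil18000s/(\eta m)\rceil$. Take $k$ disjoint groups of $\ell^2$ rows, and in each group $a$ choose a \emph{hidden row} $i_a$ uniformly.

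The stream begins with an $m\times m$ identity block and continues for $\ell$ rounds. In round $t$ each group $a$ has $\ell$ slots. A uniformly random slot $\sigma_{a,t}$ is assigned to $i_a$. Every other slot is assigned to an independent uniform row of the group. Each slot of each round has its own $qD$ columns, in which the assigned row receives an independent $(D,q)$-chunk. The slots are presented in a fixed order.

For large $n$ we have $q\ge4$, and at most $m+mDq\le n$ columns are used. Every column has at most one non-zero, every row has at least one, and $\|A\|_1\ge mD/4$. So $A$ is a data matrix. The number of non-hidden slots assigned to a given row is binomial with mean at most $1$, so its second moment is at most $2$. Hence
\begin{equation}\label{eq:EF}
\E F\le2\cdot3\,(m+k\ell^2D^2+2mD^2)\le24mD^2 .
\end{equation}

Let $X_t$ be the active memory at the start of round $t$, let $P_t$ be the assignment of rows to slots in that round, and put $\Omega_t=(\omega,P_t,X_t)$. Let $Y_t$ consist of the bits written during round $t$ and the active memory at its end. It is a function of $\Omega_t$ and the chunks of the round, which are independent of $\Omega_t$. For a slot of round $t$, let $f$ be the mutual information between its chunk and $Y_t$, conditioned on the realized value of $\Omega_t$. Call the slot \emph{neglected} if $f\le D\ln q/64$. Which slots are neglected is determined by $\Omega_t$.

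By~\eqref{eq:super}, the expected sum of $f$ over all $k\ell^2$ slots is at most
\[
\sum_tH(Y_t)\le2s\log_2n+\ell(3M+1)\le7s\ln q/\eta .
\]
The mean of $f$ over a uniformly random slot is thus at most $28s\ln q/(\eta m)\le D\ln q/640$. By Markov's inequality, such a slot is neglected with probability at least $0.9$.

The hidden slots fare almost as badly. Whatever the values of $\sigma_{1,t},\dots,\sigma_{k,t}$, the rows in $P_t$ are independent and uniform in their groups. So these $k$ independent variables are independent of $(\omega,P_t)$, and~\eqref{eq:super} gives $\sum_aI(\sigma_{a,t};\Omega_t)\le H(X_t)\le3M$. By Pinsker's and Jensen's inequalities, the total variation distance between the law of $(\sigma_{a,t},\Omega_t)$ and the product of its marginals is at most $\sqrt{3M/(2k)}=0.1$ on average over $a$. Hence, for uniform $a$ and $t$, the slot $\sigma_{a,t}$ is neglected with probability at least $0.8$.

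We may assume $\E\|A-B\|^2<\infty$. Condition on all the randomness except the chunks of round $t$. This fixes $\Omega_t$ and makes $B$ a function of $Y_t$. Take a neglected slot with chunk $\xi$, and let $y$ be the corresponding part of $B$. Then $I(\xi;y)\le D\ln q/64$. If $\E\langle y,\xi-\one/q\rangle\ge D/2$, Lemma~\ref{lem:corr} gives $\E\|y\|^2\ge4D$, and so $\E\|\xi-y\|^2\ge D$. Otherwise $\E\langle\xi-y,\xi-\one/q\rangle\ge D/4$, and since $\|\xi-\one/q\|^2\le D$, Cauchy--Schwarz gives $\E\|\xi-y\|^2\ge D/16$.

Removing the conditioning and summing over the rounds, we obtain for uniform $a$
\[
\E\|A-B\|^2\ge\E\|(A-B)_{(i_a)}\|^2\ge0.8\,\ell\cdot D/16=\ell D/20 .
\]
By~\eqref{eq:EF}, some instance has $\E_\omega\|A-B\|^2/F\ge\ell/(480mD)=\Omega_\eta(\sqrt{m/M}/s)$.
\end{proof}

\begin{proof}[Proof of (b)]
Suppose the $t$-th entry $e$ lies in row $i$ and column $j$. Let $x_v$, $F_t$ and $W_t$ be the line norms, the sum of their squares, and the total magnitude just after it arrives. Put
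\[
u_t=\frac{F_t}{x_i+x_j+\sqrt{F_t/k}}\in[1/3,\,2n^3].
\]
With $k\operatorname{polylog}n$ bits, CountSketch~\cite{CCF} estimates every $x_v$ to within $\frac14\sqrt{F_t/k}$, and the sketch of~\cite{AMS} estimates $F_t$ to within a factor $2$, for all $t$ with probability $1-n^{-20}$. On this event we obtain $\hat u_t=\Theta(u_t)$. In any case we clip $\hat u_t$ to $[1/3,2n^3]$. Let $s'=c's\sqrt{k/m}/\log n$ for a small constant $c'$. Set $w_e=\max\{|A_e|,\hat u_t/s'\}$, and write $e$ to disk with weight $w_e$ with probability $|A_e|/w_e$.

Condition on an outcome of the two sketches for which the estimates are accurate. We have $F_t-F_{t-1}\ge|A_e|(x_i+x_j)$ and $\sqrt{F_t}\ge W_t/\sqrt m$. So the expected number of entries written is at most
\[
Cs'\sum_t\Big(\frac{F_t-F_{t-1}}{F_t}+\sqrt{\frac mk}\,\frac{W_t-W_{t-1}}{W_t}\Big)=O\big(s'\sqrt{m/k}\,\log n\big),
\]
which is at most $s/2$ for small $c'$. For each line $v$ through $e$ we have $u_t\le F/x_v$, so $V_v=O(F\log n/s')$. Since $u_t\le\sqrt{kF}$ and $s'\ge c'k/\log n$, thinned entries have $w_e^2=O(F\log n/s')$. Lemma~\ref{lem:norm} gives $\E\|A-B\|^2=O(F\log^2n/s')$, as required.

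When the estimates fail, at most $n^2$ entries are written and the expected squared Frobenius error is $O(n^7)$. At probability $n^{-20}$, both are negligible.
\end{proof}

\appendix
\section{Efficient Tracking of the Lines}\label{app}

We complete the proof of Theorem~\ref{thm:eff}. The algorithm is entrywise by construction, and unbiasedness and the size of the sample were established above. The estimates $z$, if supplied, are read-only input. The sums $W$ and $Z$ take one word each.

For step~\ref{st:count} we use the summary of Misra and Gries~\cite{MG}, in the batched form of~\cite{ACHPWY}. Keep the positive counters $g_v$ in a hash table, and add the magnitude of each new entry to the counters of its two lines. If more than $s$ counters are positive once the batch has been added, find the $(s+1)$-st largest value $\delta$ by linear-time selection and replace every $g_v$ by $\max\{g_v-\delta,0\}$. This takes at most $\delta$ from any one counter and at least $(s+1)\delta$ from their sum. The total ever added is $2W$, so
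\[
0\le x_v-g_v\le 2W/(s+1)\le\Delta .
\]

A pair $(R_v,b_v)$ with $R_v\le\Delta$ can be erased and $R_v$ treated as $0$. Since $\Delta$ never decreases, this changes no later decision. By~\eqref{eq:inv}, at most $2W/\Delta=s/2$ pairs remain.

Only lines with a positive counter can be stamped. So a batch requires a constant number of scans of tables of size $O(s)$, and one scan of the sample. By Lemma~\ref{lem:size} it takes $O(s)$ expected time and memory, which proves the theorem. The size of the sample is a sum of independent indicators, so after any given batch it exceeds $2s$ with probability at most $e^{-s/3}$.

Finally, let $s\le mn$, let $z_i=1$, and let $A$ have integer entries of magnitude at most $n$. Then every stored number is a ratio of two $O(\log n)$-bit integers. The algorithm therefore uses $O(s\log n)$ bits in the model of Theorem~\ref{thm:lower}.

\end{document}
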